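\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\ind}{\mathbf 1}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\textbf{A Necessary and Sufficient Condition on the Bracket in the Almost Sure Central Limit Theorem for Persistently Excited Vector Martingales}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}: We ask which laws of the bracket force a quasi-left-continuous vector martingale, normalized by that bracket, to obey the almost sure central limit theorem. Assume that the bracket grows in every direction on the averaging scale. We prove that the theorem holds for all martingales with the given bracket law that satisfy a Lindeberg condition if and only if the relative increments of the bracket can be forecast from its past with vanishing average error. No deterministic normalization and no convergence of the bracket are required. Under uniform growth and a moment of order greater than two, the trace form of the quadratic strong law is characterized by a strictly weaker condition: a single Lyapunov matrix must be forecastable. For L\'evy processes with bounded, uniformly nondegenerate random weights that are asymptotically stationary in logarithmic time, the criterion for the limit theorem is that the past of the stationary process determine its future.

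\section{Introduction}

\subsection{Motivation}

Brosamler \cite{Br} and Schatte \cite{Sc} found that the Gaussian law can be read off a single path of a random walk by logarithmic averaging. For a $d$-dimensional martingale $M$, put
\[
S_t=I+\langle M\rangle_t,\qquad Z_t=S_t^{-1/2}M_t,
\]
and choose a clock $A$, the canonical one being $A_t=\log\det S_t$. The almost sure central limit theorem is the statement
\[
\text{(ASCLT)}\qquad \frac1{A_t}\int_0^t\delta_{Z_r}\,dA_r\Longrightarrow\gamma_d\quad\text{a.s.},
\]
where $\gamma_d$ is the standard Gaussian law. Its companion is the quadratic strong law, which we take in trace form:
\[
\text{(QSL)}\qquad \frac1{A_t}\int_0^t|Z_r|^2\,dA_r\longrightarrow d\quad\text{a.s.}
\]

The scalar theory is due to Chaabane \cite{C1,C2} and Lifshits \cite{Li}. For a continuous scalar martingale and the canonical clock, a time change shows that $S_t\to\infty$ is the only condition needed. In higher dimension the known results ask the bracket to stabilize. Chaabane, Maaouia and Touati \cite{CMT,CM} treated discrete time. Chaabane and Kebaier \cite{CK}, whose paper is our starting point, treated quasi-left-continuous martingales. They assume that $V_t^{-1}\langle M\rangle_t(V_t^*)^{-1}$ converges a.s.\ for a deterministic, regularly growing family of matrices $V_t$. Bercu, C\'enac and Fayolle \cite{BCF} obtained the convergence of even moments in discrete time with the random normalization $S$, assuming that a scalar multiple of $S$ has an invertible limit. They point out that this hypothesis avoids the general vector problem, which they leave open.

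We look here for the exact condition on the bracket. Under an excitation condition, which replaces the regular growth of $V$, the answer is that \emph{the bracket must be asymptotically predictable from its own past} (Theorem \ref{main}). A bracket may oscillate for ever and still force the Gaussian law. Conversely, if it keeps any persistent unpredictability, there is a continuous martingale with exactly the same bracket law for which the conclusion fails, even for $|Z|^2$. We also identify the role of excitation (Theorem \ref{ind}) and solve the same problem for (QSL) under uniform excitation (Theorem \ref{qsl}). We work in continuous time and with Gaussian limits only. The non-Gaussian limits allowed in \cite{CK} are not considered.

The sufficiency proof uses the exponential martingale method of Touati, as in \cite{CK}, with a forecast of the bracket in place of $V$. In the ordinary central limit theorem, the idea that early knowledge of the variance gives normality is classical: see Hall and Heyde \cite[Theorem 3.4]{HH} and the stability condition of Lai and Wei \cite{LW}. The main work is the converse. We correlate past increments of the martingale with future innovations of the bracket, preserving both the martingale property and the law of the bracket. This is a causal coupling in the spirit of \cite{La}, and we arrange it so that its effect on one chosen moment is exactly linear. A non-asymptotic relative of our question, namely when the law of the bracket determines the law of the martingale, is studied in \cite{VY,BS}. There is also an analogy with the Kamae--Weiss description of the selection rules that preserve normal numbers \cite{Ka}.

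\subsection{An example: estimation of a drift with random weights}\label{example}

Suppose that we observe $Y_t=mt+X_t$, where $X$ is a centred real L\'evy process with $\E X_1^2=1$. Given a positive predictable weight $w$, bounded away from $0$ and $\infty$, estimate $m$ by $\hat m_t=\int_0^tw_r\,dY_r\big/\int_0^tw_r\,dr$. The standardized error is
\[
Z_t=\Bigl(1+\int_0^tw_r^2\,dr\Bigr)^{-1/2}\int_0^tw_r\,dX_r .
\]
With $A_t=\log(1+t)$, (ASCLT) implies that the Gaussian confidence intervals cover $m$ with the nominal logarithmic frequency. Assume that
\[
w_t^2-2-\tanh G_{\log t}\longrightarrow0\quad\text{a.s.},
\]
where $G$ is a centred stationary Gaussian process with spectral density $e^{-|\lambda|^\alpha}$. For every $\alpha>0$ this process is mixing and has smooth paths. Yet there is a threshold. If $\alpha\ge1$, (ASCLT) always holds. If $\alpha<1$, it fails for a suitable pair $(X,w)$ in which $X$ is a Brownian motion.

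Section 2 fixes the framework. The results are stated in Section 3 and proved in Section 4. Section 5 returns to weighted L\'evy processes, and Section 6 contains the deferred proofs.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $^*$ for transposition. Symmetric matrices are ordered as quadratic forms.

\begin{definition}
A \emph{design} is a pair $(S,A)$ of continuous nondecreasing processes with the following properties. The process $S$ takes values in the symmetric $d\times d$ matrices and $S_0=I$. The process $A$ is real, $A_0=0$ and $A_t\to\infty$. For some constant $\kappa>0$, the process $\kappa A-\log\det S$ is nondecreasing.

A \emph{realization} of the design is a quasi-left-continuous, locally square integrable martingale $M$ with $M_0=0$, on any filtered space satisfying the usual conditions, together with an adapted copy in law of $(S,A)$ such that $S=I+\langle M\rangle$.
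\end{definition}

Every such martingale with $\det S_t\to\infty$ is a realization of the design $(S,\log\det S)$. Other clocks, such as $\log(1+t)$ in Section \ref{example}, are also allowed.

Let $\tau_s=\inf\{t:A_t\ge s\}$. Parentheses denote clock time: $S(s)=S_{\tau_s}$, and likewise $M(s)$, $Z(s)$ and $\cF(s)$. Then $S_t=S(A_t)$ and $\int_0^tf(Z_r)\,dA_r=\int_0^{A_t}f(Z(s))\,ds$. The eigenvalues of $S(s)^{-1}S(s+r)$ are at least $1$ and their product is at most $e^{\kappa r}$, so
\begin{equation}\label{growth}
S(s)\le S(s+r)\le e^{\kappa r}S(s),\qquad r,s\ge0 .
\end{equation}
In particular the stopped martingale $M^{\tau_s}$ is square integrable. For integers $n\ge0$ define
\[
\cA_n=\sigma\bigl(S_{t\wedge\tau_n},A_{t\wedge\tau_n}:t\ge0\bigr),\qquad
\Gamma_n(r)=S(n)^{1/2}S(n+r)^{-1}S(n)^{1/2}.
\]
Thus $\cA_n$ is the past of the design and $\Gamma_n$ describes its relative future. By \eqref{growth}, the map $r\mapsto\Gamma_n(r)$ is nonincreasing and $\kappa$-Lipschitz, and $e^{-\kappa r}I\le\Gamma_n(r)\le I$.

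For a real sequence put $\Av(x_n)=\limsup_NN^{-1}\sum_{n<N}x_n$. The \emph{forecast error} of a uniformly bounded random sequence $X=(X_n)$, scalar or matrix, is the random variable
\[
D(X)=\Av\bigl|X_n-\E[X_n\mid\cA_n]\bigr| .
\]
It is a seminorm in $X$. We say that $X$ has \emph{finite range} if it is uniformly bounded and $X_n$ is $\cA_{n+J}$-measurable for some fixed $J$.

\begin{lemma}\label{avg}
(a) Let $(\mathcal G_n)$ be a filtration and $J\ge1$ an integer. If $X_n$ is $\mathcal G_{n+J}$-measurable and $(X_n)$ is bounded in $L^q$ for some $q>1$, then $N^{-1}\sum_{n<N}(X_n-\E[X_n\mid\mathcal G_n])\to0$ a.s.

(b) Let $X,X',X^i$ have finite range, the $X^i$ being real. Let $Y$ be uniformly bounded, with $Y_n$ $\cA_n$-measurable. Then, a.s.,
\begin{gather*}
D(X)\le2\Av|X_n-Y_n|,\qquad D(X)\le D(X')+2\Av|X_n-X_n'|,\\
D\bigl(\min_{i\le m}X^i\bigr)\le2\sum_{i\le m}D(X^i).
\end{gather*}
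\end{lemma}

\begin{proof}
For (a), the summands are martingale differences along each residue class modulo $J$, and Chow's strong law \cite[Theorem 2.18]{HH} applies. For (b), apply (a) to the last term of
\[
|X_n-\E[X_n\mid\cA_n]|\le|X_n-Y_n|+\E\bigl[|X_n-Y_n|\,\big|\,\cA_n\bigr].
\]
This gives the first bound. The second follows by applying the first to $X-X'$ with $Y=0$. The third follows by taking $Y_n=\min_i\E[X^i_n\mid\cA_n]$.
\end{proof}

The next lemma is proved in the Appendix. Its constant does not depend on the condition number of the matrices.

\begin{lemma}\label{root}
If $B$ and $B'$ are positive definite and $|B^{-1/2}B'B^{-1/2}-I|\le\delta\le1/2$, then $|B'^{-1/2}B^{1/2}-I|\le e^{2\delta\sqrt d}-1$.
\end{lemma}

\section{Statement of the main results}

We use two conditions that depend only on the law of the design.

\medskip
$\bullet$ $(\mathcal E)$ \emph{Persistent excitation}: $\rho(L):=\Av|\Gamma_n(L)|\to0$ a.s.\ as $L\to\infty$.

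\smallskip
$\bullet$ $(\mathcal P)$ \emph{Predictability}: for every real $L>0$,
\[
\frac1N\sum_{n<N}\bigl|\Gamma_n(L)-\E[\Gamma_n(L)\mid\cA_n]\bigr|\longrightarrow0\quad\text{a.s.}
\]

For a realization whose jump measure has compensator $\nu$, we use an averaged Lindeberg condition. It is trivially satisfied when $M$ is continuous.

\medskip
$\bullet$ $(\mathcal L)$ For every $\delta>0$,
\[
\lambda_t(\delta):=\int_0^t\!\!\int_{\R^d}|S_r^{-1/2}x|^2\,\ind_{\{|S_r^{-1/2}x|>\delta\}}\,\nu(dr,dx)=o(A_t)\quad\text{a.s.}
\]

\subsection{The almost sure central limit theorem}

\begin{theorem}\label{main}
For a design satisfying $(\mathcal E)$, the following are equivalent.
\begin{enumerate}
\item[(i)] Condition $(\mathcal P)$ holds.
\item[(ii)] Every realization satisfying $(\mathcal L)$ obeys (ASCLT).
\item[(iii)] Every continuous realization satisfies $A_t^{-1}\int_0^t\delta_{|Z_r|^2}\,dA_r\Rightarrow\chi^2_d$ a.s.
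\end{enumerate}
\end{theorem}

\begin{remark}
Take the canonical clock. If the condition number of $S_t$ is bounded by a finite random variable $K$, then $|\Gamma_n(L)|\le K^2e^{-L/d}$. For such brackets $(\mathcal E)$ is automatic, and $(\mathcal P)$ alone is necessary and sufficient.

Condition $(\mathcal P)$ holds whenever $\Gamma_{n+1}(L)-\Gamma_n(L)\to0$ a.s.\ for each $L$: use $Y_n=\Gamma_{n-\lceil L\rceil}(L)$ in Lemma \ref{avg}(b). If $d=1$, or more generally if a random scalar multiple of $S_t$ has an invertible limit as in \cite{BCF}, then $\Gamma_n(L)\to e^{-L/d}I$ and both conditions hold. They also hold for diagonal brackets whose entries are regularly varying with random positive indices.
\end{remark}

When the limit matrix is invertible, the hypotheses on the bracket in \cite{CK} also imply ours. The two parts of those hypotheses turn out to have separate roles.

\begin{proposition}\label{stable}
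Let $(S,\log\det S)$ be a design. Suppose that $V_t^{-1}S_t(V_t^*)^{-1}$ converges a.s.\ to a positive definite, possibly random matrix, where $V$ is deterministic, continuous and invertible. Then $(\mathcal P)$ holds. If moreover $V$ is $C^1$ and $V_t^{-1}\dot V_t=a_t(U+o(1))$, with $a_t>0$ and $U+U^*$ positive definite, then $(\mathcal E)$ holds.
\end{proposition}

Condition $(\mathcal E)$ cannot be dropped from Theorem \ref{main}. For $S_t=\diag(1+t,e^t)$ and the canonical clock, $(\mathcal P)$ is trivial. But the first coordinate of a continuous realization is a Brownian motion, averaged with weights equivalent to $dt$, and the arcsine law rules out (ASCLT). The next result, which applies to every design, shows that $(\mathcal E)$ expresses the independence of distant scales.

\begin{theorem}\label{ind}
A design satisfies both $(\mathcal E)$ and $(\mathcal P)$ if and only if every continuous realization obeys (ASCLT) and satisfies, for all $u,u'\in\R^d$,
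\begin{equation}\label{two}
\lim_{L\to\infty}\limsup_{N\to\infty}\Bigl|\frac1N\sum_{n<N}e^{i\langle u',Z(n)\rangle}\bigl(e^{i\langle u,Z(n+L)\rangle}-e^{-|u|^2/2}\bigr)\Bigr|=0\quad\text{a.s.},
\end{equation}
where $L$ runs through the integers.
\end{theorem}

\subsection{The quadratic strong law}

For unbounded test functions we use uniform excitation and a moment condition.

\medskip
$\bullet$ $(\mathcal E')$ There is a nonrandom integer $\ell$ such that $S(s+\ell)\ge2S(s)$ for all $s\ge0$.

\smallskip
$\bullet$ $(\mathcal M_p)$ The variables $\E\bigl[|S(n)^{-1/2}(M(n+1)-M(n))|^p\,\big|\,\cF(n)\bigr]$ are bounded by a constant.

\medskip
By \eqref{growth} and the Burkholder--Davis--Gundy inequality, continuous realizations satisfy $(\mathcal M_p)$ for every $p$. Under $(\mathcal E')$ we have $|\Gamma_n(r)|\le2^{1-r/\ell}$, so the matrices
\[
R_n=\int_0^\infty\Gamma_n(r)\,dr
\]
are uniformly bounded. If $S(s)=e^{sU}e^{sU^*}$, then $R_n$ is orthogonally conjugate to the solution of the Lyapunov equation $RU+U^*R=I$, which governs the rates of convergence in \cite{CK}. For a random design, this matrix decides whether the law holds at all.

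\begin{theorem}\label{qsl}
For a design satisfying $(\mathcal E')$, the following are equivalent.
\begin{enumerate}
\item[(i)] $N^{-1}\sum_{n<N}|R_n-\E[R_n\mid\cA_n]|\to0$ a.s.
\item[(ii)] Every realization satisfying $(\mathcal M_p)$ for some $p>2$ obeys (QSL).
\item[(iii)] Every continuous realization obeys (QSL).
\end{enumerate}
If $(\mathcal P)$ also holds, then every realization satisfying $(\mathcal L)$ and $(\mathcal M_p)$ with $p>2$ satisfies $A_t^{-1}\int_0^tf(Z_r)\,dA_r\to\int f\,d\gamma_d$ a.s., for each continuous $f$ such that $f(z)=O(|z|^{p'})$ at infinity for some $p'<p$.
\end{theorem}

\begin{remark}
Condition (i) is strictly weaker than $(\mathcal P)$. Choose a nonzero smooth function $\phi$ supported in $(0,1)$, with $|\phi'|\le1/4$ and $\int_0^1e^{-r/2}\sinh\phi(r)\,dr=0$. Let $(\epsilon_n)$ be independent fair signs. For $t=n+r$ with $0\le r<1$, set
\[
S_t=\diag\bigl(e^{t/2+\epsilon_n\phi(r)},\,e^{t/2-\epsilon_n\phi(r)}\bigr),\qquad A_t=\log\det S_t=t .
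\]
Then $(\mathcal E')$ holds with $\ell=3$, and
\[
R_n=(1-e^{-1/2})^{-1}\Bigl(\int_0^1e^{-r/2}\cosh\phi(r)\,dr\Bigr)I
\]
is nonrandom. But $(\mathcal P)$ fails at any $L\in(0,1)$ with $\phi(L)\ne0$, because $\epsilon_n$ is independent of $\cA_n$. So all continuous realizations obey (QSL), and at least one violates (ASCLT).
\end{remark}

\section{Proofs of the main results}

In Theorem \ref{main}, (ii) clearly implies (iii). We prove the two other implications in turn.

\subsection{Proof of Theorem \ref{main}: sufficiency}

Assume $(\mathcal E)$ and $(\mathcal P)$, and let $M$ be a realization satisfying $(\mathcal L)$.

\subsubsection{Tightness}

\begin{lemma}\label{tight}
For each $r\ge0$, $\ \Av(\ind_{\{|Z(n+r)|>K\}})\to0$ a.s.\ as $K\to\infty$.
\end{lemma}

\begin{proof}
For $L>0$ put $\eta_n=|S(n)^{-1/2}(M(n+L)-M(n))|$. By \eqref{growth}, $\E[\eta_n^2\mid\cF(n)]\le de^{\kappa L}$. Lemma \ref{avg}(a) therefore gives $\Av(\eta_n)\le c_L:=(de^{\kappa L})^{1/2}$. Also,
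\begin{equation}\label{step}
|Z(n+L)|\le|\Gamma_n(L)|^{1/2}|Z(n)|+\eta_n .
\end{equation}
Let $L$ be an integer and put $h_n=\log(1+|Z(n)|/K)\ge0$. By \eqref{step},
\[
h_{n+L}-h_n\le\eta_n/K-\log(4/3)\,\ind_{\{|Z(n)|>K,\ |\Gamma_n(L)|\le1/4\}} .
\]
The sum of the left side over $n<N$ is at least $-\sum_{n<L}h_n$. Hence
\[
\Av(\ind_{\{|Z(n)|>K\}})\le4\rho(L)+\frac{c_L}{K\log(4/3)} .
\]
Letting $K\to\infty$ and then $L\to\infty$ settles the case $r=0$. For $r>0$, apply \eqref{step} with $L=r$.
\end{proof}

\subsubsection{Convergence of the characteristic functions}

Write $x_n\simeq y_n$ when $\Av(1\wedge|x_n-y_n|)=0$ a.s. Fix $u,u'\in\R^d$ and $L>0$, and define the $\cF(n)$-measurable quantities
\[
\hat\Gamma_n=\E[\Gamma_n(L)\mid\cA_n],\quad \hat S_n=S(n)^{1/2}\hat\Gamma_n^{-1}S(n)^{1/2},\quad v_n=\hat S_n^{-1/2}u,\quad z_n=S(n)^{1/2}v_n .
\]
We have $|z_n|^2\le|\hat\Gamma_n||u|^2\le|u|^2$, and so $\Av(|z_n|^2)\le\rho(L)|u|^2$ by $(\mathcal P)$.

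The symmetric matrix $S(n+L)^{-1/2}\hat S_nS(n+L)^{-1/2}$ has the same eigenvalues as $\Gamma_n(L)\hat\Gamma_n^{-1}$. Its distance from $I$ is thus at most $e^{\kappa L}|\Gamma_n(L)-\hat\Gamma_n|$. By $(\mathcal P)$ and Lemma \ref{root}, and then by Lemma \ref{tight},
\begin{equation}\label{replace}
S(n+L)^{1/2}v_n\simeq u,\qquad\langle v_n,M(n+L)\rangle\simeq\langle u,Z(n+L)\rangle .
\end{equation}

Consider the scalar martingale $Y^n_t=\langle v_n,M_{t\wedge\tau_{n+L}}-M_{t\wedge\tau_n}\rangle$. Let $Y^{n,c}$ be its continuous part and $\nu^n$ its jump compensator, and put
\[
B^n_t=-\tfrac12\langle Y^{n,c}\rangle_t+\int_0^t\!\!\int_\R(e^{iy}-1-iy)\,\nu^n(dr,dy).
\]
By quasi-left-continuity, $\exp(iY^n-B^n)$ is a local martingale \cite[Section II.2d]{JS}. It is bounded, since $2|B^n_t|\le\langle Y^n\rangle_\infty\le e^{\kappa L}|u|^2$. Therefore
\begin{equation}\label{expo}
\E[\exp(iY^n_\infty-B^n_\infty)\mid\cF(n)]=1 .
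\end{equation}
We have $|e^{iy}-1-iy+y^2/2|\le|y|^3\wedge y^2$, and $|\langle v_n,x\rangle|\le e^{\kappa L/2}|u||S_t^{-1/2}x|$ for $t\le\tau_{n+L}$. So for every $\delta>0$,
\[
\bigl|B^n_\infty+\tfrac12\langle Y^n\rangle_\infty\bigr|\le c\,\bigl(\delta+\lambda_{\tau_{n+L}}(\delta)-\lambda_{\tau_n}(\delta)\bigr),
\]
where $c$ depends only on $\kappa,L,u$. By $(\mathcal L)$ and \eqref{replace},
\[
B^n_\infty\simeq-\tfrac12\langle Y^n\rangle_\infty=-\tfrac12\bigl(|S(n+L)^{1/2}v_n|^2-|z_n|^2\bigr)\simeq-\tfrac12(|u|^2-|z_n|^2).
\]

Put $H_n=\exp\bigl(i\langle z_n,Z(n)\rangle-\frac12(|u|^2-|z_n|^2)\bigr)$. Since $\langle z_n,Z(n)\rangle=\langle v_n,M(n)\rangle$, we obtain
\[
H_n\exp(iY^n_\infty-B^n_\infty)\simeq e^{i\langle u,Z(n+L)\rangle}.
\]
Both sides are uniformly bounded. Multiply by $e^{i\langle u',Z(n)\rangle}$ and apply Lemma \ref{avg}(a) with \eqref{expo}. This gives
\[
\frac1N\sum_{n<N}e^{i\langle u',Z(n)\rangle}\bigl(e^{i\langle u,Z(n+L)\rangle}-H_n\bigr)\to0\quad\text{a.s.}
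\]
Now $|H_n-e^{-|u|^2/2}|\le2\wedge(|z_n||Z(n)|)+|z_n|^2$. Hence, for every $K$,
\begin{multline}\label{key}
\limsup_N\Bigl|\frac1N\sum_{n<N}e^{i\langle u',Z(n)\rangle}\bigl(e^{i\langle u,Z(n+L)\rangle}-e^{-|u|^2/2}\bigr)\Bigr|\\
\le2\Av(\ind_{\{|Z(n)|>K\}})+K|u|\rho(L)^{1/2}+|u|^2\rho(L).
\end{multline}
The right side tends to $0$ when $L\to\infty$ and then $K\to\infty$. For $u'=0$ the left side depends only on $L$ modulo $1$. Thus, for each $u$ and each $r\in[0,1)$,
\[
\frac1N\sum_{n<N}e^{i\langle u,Z(n+r)\rangle}\to e^{-|u|^2/2}\quad\text{a.s.}
\]
By Fubini's theorem, almost surely this holds for almost every $(u,r)$. Integrate in $r$, and integrate in $u$ against the Fourier transform of a Schwartz function $f$. We get $T^{-1}\int_0^Tf(Z(s))\,ds\to\int f\,d\gamma_d$, simultaneously for all such $f$. This is (ASCLT). \hfill$\Box$

\subsection{Proof of Theorem \ref{main}: necessity}\label{nec}

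Assume $(\mathcal E)$. Almost surely there is an $L$ such that $S(n+L)\ge2S(n)$ for infinitely many $n$, so $S_t^{-1}\to0$. We construct countably many continuous realizations, and show that $(\mathcal P)$ holds if they all have the limit in (iii).

\subsubsection{A family of test martingales}

Fix a unit vector $x$ and integers $k\ge1$ and $J\ge\ell\ge1$. Let
\[
\Omega_n=\{S(n-\ell)\le\tfrac12S(n)\}\in\cA_n
\]
for $n\ge\ell$, and $\Omega_n=\emptyset$ for $n<\ell$. Define
\[
q_n(r)=\ind_{\Omega_n}\,x^*\Gamma_n(r)x,\qquad F_n=\int_0^Jq_n(r)^k\,dr,\qquad \hat F_n=\E[F_n\mid\cA_n],
\]
and, with $\sgn0=0$,
\[
\xi_n=\tfrac12\bigl(\sgn(F_n-\hat F_n)-\E[\sgn(F_n-\hat F_n)\mid\cA_n]\bigr).
\]
The variable $\xi_n$ is $\cA_{n+J}$-measurable and vanishes off $\Omega_n$. Moreover,
\begin{equation}\label{xi}
|\xi_n|\le1,\qquad\E[\xi_n\mid\cA_n]=0,\qquad\E[\xi_nF_n\mid\cA_n]=\tfrac12\E\bigl[|F_n-\hat F_n|\,\big|\,\cA_n\bigr].
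\end{equation}
Choose a measurable $g:\R\to[-1,1]$ such that
\begin{equation}\label{g}
\int y^ig(y)\,\gamma_1(dy)=0\quad(0\le i<2k),\qquad\beta:=\int y^{2k}g(y)\,\gamma_1(dy)>0 .
\end{equation}
One may take a small multiple of the monic orthogonal polynomial of degree $2k$ for $\gamma_1$ restricted to $[-1,1]$, extended by zero.

We work on the space of continuous paths $(S,A,M)$. Let $\PP$ be the law under which $(S,A)$ is the given design and, conditionally on it, $M$ is a centred Gaussian process with independent increments and covariance $S_t-I$.

Fix a residue $j$ modulo $J$. Let $\mathcal N=\{n_1<n_2<\cdots\}$ be the set of integers $n\ge\ell$ in that class, and put $n_0=0$. On $\Omega_n$ set
\[
x_n=S(n)^{1/2}x,\qquad\Delta_n=S(n)-S(n-\ell),\qquad\sigma_n^2=x_n^*\Delta_n^{-1}x_n\in[1,2],
\]
\[
\zeta_n=\sigma_n^{-1}\,x_n^*\Delta_n^{-1}\bigl(M(n)-M(n-\ell)\bigr).
\]
Off $\Omega_n$ set $\sigma_n=1$ and $\zeta_n=0$. Let $b_n(s)=\E[M(s)\zeta_n\mid S,A]$. This is an $\cA_n$-measurable continuous function of $s$. It vanishes for $s\le n-\ell$, and on $\Omega_n$ it equals $x_n/\sigma_n$ for $s\ge n$.

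Condition on the design. The intervals $[n-\ell,n]$, $n\in\mathcal N$, do not overlap. So the variables $\zeta_n$, for those $n\in\mathcal N$ such that $\Omega_n$ occurs, are independent and standard Gaussian. Gaussian regression gives the locally finite expansion
\begin{equation}\label{dec}
M_t=M'_t+\sum_{n\in\mathcal N}\zeta_n\,b_n(A_t),
\end{equation}
where $M'$ is Gaussian and independent of these variables.

We define a new law $\tilde\PP$ by \eqref{dec}. We keep the law of the design, the conditional law of $M'$ and the conditional independence. On $\Omega_n$, for $n\in\mathcal N$, we give $\zeta_n$ the conditional law
\[
(1+\xi_ng(y))\,\gamma_1(dy).
\]
The noise before $\tau_n$ now depends on the design after $\tau_n$. We must check that this creates no drift.

\subsubsection{Verification of the martingale property}

\begin{lemma}
Under $\tilde\PP$, the process $M$ is a continuous realization of the design for the usual augmentation of the filtration of $(S,A,M)$.
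\end{lemma}

\begin{proof}
On the $\sigma$-field generated by the whole design and by $M^{\tau_{n_i}}$, the density of $\tilde\PP$ with respect to $\PP$ is
\[
\Pi_i=\prod_{1\le h\le i}\bigl(1+\xi_{n_h}g(\zeta_{n_h})\bigr)\le2^i .
\]
Let $\mathcal H_i$ be generated by $(S,A,M)$ stopped at $\tau_{n_i}$. Under $\PP$, the conditional law of $M^{\tau_{n_i}}$ given the design is $\cA_{n_i}$-measurable. Hence $\E[\xi_{n_i}\mid\mathcal H_i]=\E[\xi_{n_i}\mid\cA_{n_i}]=0$. Consecutive points of $\mathcal N$ are $J$ apart, so $\Pi_{i-1}$ is $\mathcal H_i$-measurable, and so is $\zeta_{n_i}$. It follows that the density of $\tilde\PP$ on $\mathcal H_i$ is $\Pi_{i-1}$.

Let $X$ be an entry of $M$ or of $MM^*-S$, and put $X^i_t=X_{t\wedge\tau_{n_i}}-X_{t\wedge\tau_{n_{i-1}}}$. These variables are integrable by \eqref{growth}. Let $H$ be a bounded function of the paths up to time $t$. The variable $H(X^i_\infty-X^i_t)$ vanishes on $\{\tau_{n_i}\le t\}$, so it is $\mathcal H_i$-measurable. Therefore
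\[
\tilde\E[H(X^i_\infty-X^i_t)]=\E[\Pi_{i-1}H(X^i_\infty-X^i_t)].
\]
Condition the right side on the design. Then $X$ is a martingale, and $\Pi_{i-1}H$ depends on $M$ only up to time $t\vee\tau_{n_{i-1}}$. The factor $X^i_\infty-X^i_t$ is either zero or an increment of $X$ starting at that time. So the right side is zero.

Summing over $i$ shows that $M$ and $MM^*-S$, stopped at any $\tau_{n_i}$, are $\tilde\PP$-martingales. Being continuous, they remain martingales after augmentation. Thus $I+\langle M\rangle=S$.
\end{proof}

\subsubsection{An exact moment formula}

Put $p_n(s)=|S(s)^{-1/2}b_n(s)|^2$. Under $\PP$ the conditional covariance of $Z(s)$ is $I-S(s)^{-1}$. Hence $\sum_{n\in\mathcal N}p_n(s)\le d$. Also,
\begin{equation}\label{pq}
p_n(s)=\sigma_n^{-2}q_n(s-n)\qquad(s\ge n).
\end{equation}

By \eqref{dec}, $|Z(s)|^{2k}$ is a polynomial of degree at most $2k$ in the $\zeta_n$, and the coefficient of $\zeta_n^{2k}$ is $p_n(s)^k$. By \eqref{g} and independence, these are the only monomials whose conditional expectation changes from $\PP$ to $\tilde\PP$. Hence
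\begin{equation}\label{moment}
\tilde\E\bigl[|Z(s)|^{2k}\,\big|\,S,A\bigr]=\E\bigl[|Z(s)|^{2k}\,\big|\,S,A\bigr]+\beta\sum_{n\in\mathcal N}\xi_n\,p_n(s)^k .
\end{equation}
Since $S(s)^{-1}\to0$, the first term on the right tends to $m_k:=\int|z|^{2k}\,d\gamma_d$.

Under $\tilde\PP$, given the design, the nontrivial $\zeta_n$ are independent and centred, with laws bounded by $2\gamma_1$. The Gaussian part of $Z(s)$ has covariance at most $I$. The Marcinkiewicz--Zygmund inequality and the bound $\sum_{n\in\mathcal N}p_n(s)\le d$ therefore give, for every $p\ge2$,
\begin{equation}\label{ui}
\sup_s\tilde\E\bigl[|Z(s)|^p\,\big|\,S,A\bigr]\le c_{p,d} .
\end{equation}

Now assume (iii). For almost every design, the convergence in (iii) holds a.s.\ under the conditional law. By dominated convergence, the average over $s\in[0,N]$ of the conditional laws of $|Z(s)|^2$ tends weakly to $\chi_d^2$. With \eqref{ui} this yields
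\begin{equation}\label{cm}
\frac1N\int_0^N\tilde\E\bigl[|Z(s)|^{2k}\,\big|\,S,A\bigr]\,ds\longrightarrow m_k\quad\text{a.s.}
\end{equation}

\begin{lemma}\label{bias}
We have $\Av\bigl(\int_0^Jq_n(r)\,dr\bigr)\le2\ell d$. If \eqref{cm} holds for each residue $j$, then
\[
D(F)\le2^{k+2}\ell d\,\rho(J)\quad\text{a.s.}
\]
\end{lemma}

\begin{proof}
On $\Omega_n$ we have $x_nx_n^*\le S(n)\le2\Delta_n$. Telescoping gives $\sum_{n\le m}\ind_{\Omega_n}x_nx_n^*\le2\ell S(m)$. So for $s\ge m$,
\begin{equation}\label{tail}
\sum_{n\le m}q_n(s-n)\le2\ell\tr\bigl(S(s)^{-1}S(m)\bigr)\le2\ell d\,|\Gamma_m(s-m)| .
\end{equation}
Taking $m=\lfloor s\rfloor$ and integrating in $s$ proves the first assertion.

Combine \eqref{moment} with \eqref{cm}. The resulting statement involves only the design, whose law does not depend on $j$. We may therefore sum over $j$, which gives
\begin{equation}\label{zero}
\frac1N\sum_{n\ge\ell}\xi_n\int_0^Np_n(s)^k\,ds\longrightarrow0\quad\text{a.s.}
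\end{equation}
Split each integral according to whether $s\le n$, $n<s\le n+J$ or $s>n+J$. In the first two parts, the truncation at $N$ affects boundedly many bounded terms and can be ignored.

The first part is bounded and $\cA_n$-measurable. Its contribution tends to zero by \eqref{xi} and Lemma \ref{avg}(a).

The second part equals $\sigma_n^{-2k}F_n$ by \eqref{pq}. By \eqref{xi} and two applications of Lemma \ref{avg}(a), its contribution is
\[
\frac1{2N}\sum_{n<N}\sigma_n^{-2k}|F_n-\hat F_n|+o(1).
\]
The upper limit of this quantity is at least $2^{-k-1}D(F)$.

For the third part, use $p_n(s)^k\le q_n(s-n)$ and \eqref{tail} with $m=\lfloor s\rfloor-J$. Its contribution is at most $2\ell dN^{-1}\sum_{m<N}|\Gamma_m(J)|$ in absolute value.

Thus \eqref{zero} implies $2^{-k-1}D(F)\le2\ell d\rho(J)$.
\end{proof}

\subsubsection{End of the proof}

Keep $\ell$ and $x$ fixed. The functions $q_n$ do not depend on $k$ or $J$. For a continuous function $\psi$ on $[0,1]$, put $F^J_n(\psi)=\int_0^J\psi(q_n(r))\,dr$. Lemma \ref{bias} and $(\mathcal E)$ show that
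\begin{equation}\label{psi}
\lim_{J\to\infty}D\bigl(F^J(\psi)\bigr)=0\quad\text{a.s.}
\end{equation}
for every polynomial $\psi$ vanishing at $0$.

Let $y\in(0,1]$ and $\psi_y(z)=(z-y)_+$. The function $\psi_y(z)/z$ is continuous on $[0,1]$. So for each $\varepsilon>0$ there is a polynomial $\psi$ such that $|\psi_y(z)-\psi(z)|\le\varepsilon z$ on $[0,1]$. By Lemma \ref{avg}(b) and the first assertion of Lemma \ref{bias},
\[
D\bigl(F^J(\psi_y)\bigr)\le D\bigl(F^J(\psi)\bigr)+4\ell d\varepsilon
\]
for all $J$. Hence \eqref{psi} also holds for $\psi_y$.

We now recover $q_n$ from these integrals, using its monotonicity. Put $W_n(L)=\int_0^Lq_n(r)\,dr$. For $J\ge L$ and $m\ge1$,
\[
0\le\min_{1\le i\le m}\Bigl\{\frac{Li}m+F^J_n(\psi_{i/m})\Bigr\}-W_n(L)\le\frac Lm .
\]
The lower bound follows from $z\le y+\psi_y(z)$. For the upper bound, choose $y=i/m$ in $[q_n(L),q_n(L)+1/m]$. Then $\psi_y(q_n)$ vanishes beyond $L$, and $y+\psi_y(q_n)=y\vee q_n\le q_n+1/m$ on $[0,L]$.

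Lemma \ref{avg}(b) now gives
\[
D(W(L))\le\frac{2L}m+2\sum_{i\le m}D\bigl(F^J(\psi_{i/m})\bigr).
\]
Let $J\to\infty$ and then $m\to\infty$. We find that $D(W(L))=0$ a.s.\ for each $L$. Since
\[
\bigl|q_n(L)-h^{-1}\bigl(W_n(L+h)-W_n(L)\bigr)\bigr|\le\kappa h
\]
for every $h>0$, it follows that $D(q(L))=0$ a.s.

Finally, for $n\ge\ell$ the complement of $\Omega_n$ is $\{|\Gamma_{n-\ell}(\ell)|>1/2\}$. Hence
\[
D\bigl(x^*\Gamma(L)x\bigr)\le2\Av(\ind_{\Omega_n^c})\le4\rho(\ell).
\]
Let $\ell\to\infty$. A symmetric matrix is a linear function of finitely many values of its quadratic form, so $D(\Gamma(L))=0$ a.s. This is $(\mathcal P)$. \hfill$\Box$

\subsection{Proof of Theorem \ref{ind}}

Under $(\mathcal E)$ and $(\mathcal P)$, Theorem \ref{main} gives (ASCLT), and \eqref{key} gives \eqref{two}. For the converse it is enough, by Theorem \ref{main}, to prove $(\mathcal E)$.

We use the conditionally Gaussian realization $\PP$ of Section \ref{nec}, which exists for every design. The matrices $S(s)^{-1}$ decrease to a limit $B$. The conditional law of $Z(s)$ tends to the centred Gaussian law with covariance $I-B$, so (ASCLT) forces $B=0$.

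Put $\Phi_n=S(n+L)^{-1/2}S(n)^{1/2}$. The conditional covariance of $Z(n+L)$ with $Z(n)$ is $\Phi_n+o(1)$. So for unit vectors $u$ and $u'$,
\[
\E\bigl[\cos\langle u',Z(n)\rangle\bigl(\cos\langle u,Z(n+L)\rangle-e^{-1/2}\bigr)\,\big|\,S,A\bigr]=e^{-1}\bigl(\cosh(u^*\Phi_nu')-1\bigr)+o(1).
\]
Apply \eqref{two} with $\pm u$ and $\pm u'$, and take conditional expectations, using Fatou's lemma in $N$ and dominated convergence in $L$. Since $\cosh y-1\ge y^2/2$, we obtain $\Av\bigl((u^*\Phi_nu')^2\bigr)\to0$ a.s.\ as $L\to\infty$. Summing over $u,u'$ in an orthonormal basis gives $(\mathcal E)$, because $\Phi_n^*\Phi_n=\Gamma_n(L)$. \hfill$\Box$

\subsection{Proof of Theorem \ref{qsl}}

\subsubsection{Moment bounds}

Assume $(\mathcal E')$ and $(\mathcal M_p)$ with $p>2$. Put
\[
\eta_n=\sup_{n\le s\le n+1}|S(n)^{-1/2}(M(s)-M(n))|,\qquad Y_n=1+|Z(n)|+\eta_n .
\]
By Doob's inequality, $\E[\eta_n^p\mid\cF(n)]$ is bounded by a constant. Lemma \ref{avg}(a) then gives $\Av(\eta_n^{p'})<\infty$ a.s.\ for $1\le p'<p$. By $(\mathcal E')$,
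\[
|Z(n)|\le\sqrt2\sum_{i<n}2^{-(n-i)/(2\ell)}\eta_i .
\]
Jensen's inequality now yields
\begin{equation}\label{Y}
\sup_n\E Y_n^p<\infty,\qquad\Av(Y_n^{p'})<\infty\ \text{ a.s.}\quad(p'<p).
\end{equation}
Since $|Z(s)|\le Y_n$ on $[n,n+1]$, the last assertion of the theorem follows from Theorem \ref{main} by uniform integrability.

\subsubsection{The equivalence}

Assume (i), and let $M$ satisfy $(\mathcal M_p)$ with $p>2$. The matrix martingale $X(s)=M(s)M(s)^*-S(s)$ satisfies $\tr(S(s)^{-1}X(s))=|Z(s)|^2-d$. Put
\[
Q_n=\int_n^\infty S(s)^{-1}ds=S(n)^{-1/2}R_nS(n)^{-1/2},
\]
\[
\Xi_n=S(n)^{-1/2}\bigl(X(n+1)-X(n)\bigr)S(n)^{-1/2},
\]
\[
\theta_n=\int_n^{n+1}\tr\bigl(S(s)^{-1}(X(s)-X(n+1))\bigr)\,ds .
\]
Then
\begin{equation}\label{fund}
\int_n^{n+1}(|Z(s)|^2-d)\,ds=\tr(Q_nX(n))-\tr(Q_{n+1}X(n+1))+\tr(R_n\Xi_n)+\theta_n .
\end{equation}
By \eqref{growth}, the quantities $\tr(Q_nX(n))$, $\Xi_n$ and $\theta_n$ are bounded in norm by a constant times $Y_n^2$.

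Sum \eqref{fund} over $n<N$. The telescoping terms give $o(N)$, by \eqref{Y} and the Borel--Cantelli lemma. Let $\hat R_n=\E[R_n\mid\cA_n]$. The variables $\tr(\hat R_n\Xi_n)+\theta_n$ are martingale differences for $(\cF(n))$ and are bounded in $L^{p/2}$, so their sum is $o(N)$. The sum of the terms $\tr((R_n-\hat R_n)\Xi_n)$ is $o(N)$ by H\"older's inequality, using (i), the boundedness of $R_n$, and \eqref{Y} with $p'\in(2,p)$. This proves (QSL) along the times $\tau_N$. Monotonicity of the integral extends it to all times, which gives (ii).

Clearly (ii) implies (iii). Assume (iii), and use the construction of Section \ref{nec} with $k=1$ and the integer $\ell$ of $(\mathcal E')$. Then $\Omega_n$ occurs for all $n\ge\ell$. By \eqref{ui}, (QSL) implies \eqref{cm}. So Lemma \ref{bias} gives $D(F)\le8\ell d\rho(J)$. As $J\to\infty$, $F_n$ tends to $x^*R_nx$ uniformly in $n\ge\ell$ and in the design. Hence $D(x^*Rx)=0$ a.s.\ for each unit vector $x$, which is (i). \hfill$\Box$

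\section{Application: randomly weighted L\'evy processes}

Chaabane and Kebaier \cite{CK} apply their results to L\'evy processes with deterministic weights. We now let the weights depend on the observations. By a \emph{weighted L\'evy process} we mean
\[
M_t=\int_0^tw_r\,dX_r .
\]
Here $X$ is a centred $d$-dimensional L\'evy process for the given filtration, with $\E X_1X_1^*=I$. The weight $w$ is a predictable $d\times d$ matrix with $c^{-1}I\le ww^*\le cI$ for some constant $c\ge1$. We use the classical clock $A_t=\log(1+t)$.

A stationary process $(\Lambda_s)_{s\in\R}$ is called \emph{deterministic} if every $\Lambda_s$ is measurable with respect to the completion of $\sigma(\Lambda_v:v\le0)$.

\begin{proposition}\label{appli}
Let $\Lambda$ be a stationary process with continuous paths, with values in a compact set of positive definite matrices. The following are equivalent.
\begin{enumerate}
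\item[(i)] $\Lambda$ is deterministic.
\item[(ii)] (ASCLT) holds for every weighted L\'evy process such that
\begin{equation}\label{stat}
\frac1t\int_0^t\bigl(w_rw_r^*-\Lambda_{\log r}\bigr)\,dr\longrightarrow0\quad\text{a.s.}
\end{equation}
for some copy of $\Lambda$ on the same space, adapted or not.
\end{enumerate}
If (i) fails, there is a counterexample in which $X$ is a Brownian motion and $w_t=\Lambda_{\log t}^{1/2}$.
\end{proposition}

The proof is given in the Appendix.

\medskip
\noindent\textbf{Remarks}
\begin{enumerate}
\item When $\Lambda$ is a random matrix that does not depend on time, \eqref{stat} is the usual hypothesis that $\langle M\rangle_t/t$ converges. The proposition lists all the processes in the stated class that may replace such a limit.
\item By Krein's theorem \cite[Chapter 4]{DM}, a continuous stationary Gaussian process with spectral density $f$ is deterministic if and only if
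\[
\int_\R\frac{\log f(\lambda)}{1+\lambda^2}\,d\lambda=-\infty .
\]
For $f(\lambda)=e^{-|\lambda|^\alpha}$ this means $\alpha\ge1$. Taking $\Lambda=2+\tanh G$ proves the assertions of Section \ref{example}.
\end{enumerate}

\section{Appendix}

\subsection{Proof of Lemma \ref{root}}

Let $\Delta=B'-B$ and $X_\theta=(B+\theta\Delta)^{1/2}$ for $0\le\theta\le1$. Then $X\dot X+\dot XX=\Delta$. In an orthonormal eigenbasis of $X_\theta$, with eigenvalues $x_i$, this reads
\[
(X^{-1}\dot X)_{ij}=\frac{x_j}{x_i+x_j}\,(X^{-1}\Delta X^{-1})_{ij}.
\]
Since $-\delta B\le\Delta\le\delta B$ and $B\le2X^2$, we have $|X^{-1}\Delta X^{-1}|\le2\delta$. Comparing Hilbert--Schmidt norms gives $|X^{-1}\dot X|\le2\delta\sqrt d$. The matrix $Y_\theta=X_\theta^{-1}X_0$ solves $\dot Y=-X^{-1}\dot XY$ with $Y_0=I$, and Gronwall's lemma gives the bound. \hfill$\Box$

\subsection{Proof of Proposition \ref{stable}}

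For $t\ge\tau_n$ put $\hat S^n_t=V_tV_{\tau_n}^{-1}S(n)(V_{\tau_n}^*)^{-1}V_t^*$. This path is $\cA_n$-measurable. By hypothesis there are random $\varepsilon_n\to0$ such that
\[
e^{-\varepsilon_n}S_t\le\hat S^n_t\le e^{\varepsilon_n}S_t\qquad(t\ge\tau_n).
\]
Let $t_n$ be the first $t\ge\tau_n$ at which $\log\det\hat S^n_t=n+L$. Then $|A_{t_n}-n-L|\le d\varepsilon_n$. By \eqref{growth} with $\kappa=1$,
\[
e^{-(d+1)\varepsilon_n}S(n+L)\le\hat S^n_{t_n}\le e^{(d+1)\varepsilon_n}S(n+L).
\]
So the $\cA_n$-measurable matrix $S(n)^{1/2}(\hat S^n_{t_n})^{-1}S(n)^{1/2}$ differs from $\Gamma_n(L)$ by $o(1)$. Replace it by $0$ when its norm exceeds $2$. Lemma \ref{avg}(b) then gives $(\mathcal P)$.

Under the additional hypothesis, put $K_t=V_tV_t^*$. We have
\[
\dot K_t=a_tV_t(U+U^*+o(1))V_t^*,\qquad\tfrac{d}{dt}\log\det K_t=a_t(2\tr U+o(1)).
\]
So for some $\alpha>0$, the matrix $(\det K_t)^{-\alpha}K_t$ is eventually nondecreasing. The matrices $S_t$ and $K_t$ are comparable up to a finite random factor. Hence $\limsup_n|\Gamma_n(L)|\le Ce^{-\alpha L}$, with $C$ finite and independent of $L$. This gives $(\mathcal E)$. \hfill$\Box$

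\subsection{Proof of Proposition \ref{appli}}

For a weighted L\'evy process,
\[
c^{-1}(1+t)I\le S_t\le c(1+t)I,\qquad\tfrac d{dt}\log\det S_t\le\frac{dc^2}{1+t}.
\]
So $(S,A)$ is a design satisfying $(\mathcal E')$. If $\mu$ is the L\'evy measure of $X$, then
\[
\lambda_t(\delta)\le\int_0^t\frac{c^2}{1+r}\int|x|^2\,\ind_{\{c|x|>\delta\sqrt{1+r}\}}\,\mu(dx)\,dr=o(\log t).
\]
Thus $(\mathcal L)$ holds.

Put $C_s=\int_{-\infty}^se^{v-s}\Lambda_v\,dv$. Since $\Lambda=C+\dot C$, the stationary processes $C$ and $\Lambda$ generate the same completed filtration $(\mathcal G_s)$. Under \eqref{stat} we have $e^{-s}S(s)-C_s\to0$ a.s., and therefore
\begin{equation}\label{circ}
\Gamma_n(L)-\Gamma_n^\circ\to0\quad\text{a.s.},\qquad\text{where }\ \Gamma_n^\circ=e^{-L}C_n^{1/2}C_{n+L}^{-1}C_n^{1/2}.
\end{equation}

Assume (i). Then $\Gamma_0^\circ$ is $\mathcal G_0$-measurable. Given $\varepsilon>0$, choose $v_1,\dots,v_m\le0$ and a bounded Lipschitz function $f$ such that
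\[
\E|\Gamma^\circ_0-f(C_{v_1},\dots,C_{v_m})|\le\varepsilon .
\]
For large $n$, the matrix $Y_n=f\bigl((e^{-n-v_i}S(n+v_i))_{i\le m}\bigr)$ is defined and $\cA_n$-measurable. By \eqref{circ} and Birkhoff's theorem, $\E[\Av|\Gamma_n(L)-Y_n|]\le\varepsilon$. Lemma \ref{avg}(b) gives $\E[D(\Gamma(L))]\le2\varepsilon$. So $(\mathcal P)$ holds, and Theorem \ref{main} gives (ii).

Now assume that (i) fails. For some $L>0$, the matrix $C_L$ is not $\mathcal G_0$-measurable, and hence neither is $\Gamma_0^\circ$. By stationarity, the $L^1$ distance from $\Gamma_n^\circ$ to the $\mathcal G_n$-measurable matrices is a positive constant.

Consider the design $S_t=I+\int_0^t\Lambda_{\log r}\,dr$, $A_t=\log(1+t)$, for which $\cA_n\subset\mathcal G_n$. By \eqref{circ},
\[
\liminf_n\E\bigl|\Gamma_n(L)-\E[\Gamma_n(L)\mid\cA_n]\bigr|>0 .
\]
By bounded convergence, $(\mathcal P)$ fails. Theorem \ref{main} then provides a continuous realization $M$ that violates (ASCLT). The weight $w_t=\dot S_t^{1/2}=\Lambda_{\log t}^{1/2}$ is adapted and continuous on $(0,\infty)$, hence predictable. By L\'evy's characterization, $X=\int w^{-1}dM$ is a Brownian motion, and $M=\int w\,dX$ is the required counterexample. \hfill$\Box$

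\end{document}
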